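\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\E}[1]{\mathbb{E}\big[#1\big]}
\newcommand{\SPT}{\texttt{SP2}}
\newcommand{\SPP}{\texttt{SP2}$^+$}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{\SPT{} on Sums of Quadratics: A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \SPT{} method of Li, Swartworth, Tak\'a\v{c}, Needell and Gower projects each
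iterate onto the zero set of a quadratic model of a sampled loss. Their main
convergence result is a linear rate on sums of quadratics that does not depend on
the conditioning of the Hessians. We prove it in a few lines, without solving the
projection subproblem, and show that the rate is below one exactly when the
minimizer is unique. Their two companion results, on \SPP{} and its multi-step
version, were deduced from general theorems on the Polyak step size. We treat both
with one elementary lemma based on the parallelogram law. All three original
statements need corrections, which we justify by counterexamples. In particular,
the claimed rate for \SPP{} is false in general, and we replace it by a sharp one.
\end{abstract}

\section{Introduction}

We study the finite-sum problem
\[
\min_{w\in\R^d} f(w), \qquad f(w):=\frac1n\sum_{i=1}^n f_i(w),
\]
with non-negative losses that have a common zero. At iteration $t$, the \SPT{}
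method of Li et al.~\cite{SP2} draws an index $i$, uniformly and independently of
the past, and builds the model
\begin{equation}\label{eq:model}
q(w):=f_i(w^t)+\ip{\nabla f_i(w^t),w-w^t}
+\tfrac12\ip{\nabla^2 f_i(w^t)(w-w^t),w-w^t}.
\end{equation}
It then moves to a nearest root of this model,
\begin{equation}\label{eq:SP2}
w^{t+1}\in\argmin_{w\in\R^d}\norm{w-w^t}^2 \quad\text{s.t.}\quad q(w)=0.
\end{equation}
Its linear rate is established in the following setting.

\begin{assumption}\label{ass:quad}
There are $w^*\in\R^d$ and symmetric positive semi-definite matrices
$\mH_1,\dots,\mH_n$ such that $f_i(w)=\ip{\mH_i(w-w^*),w-w^*}$ for every $i$.
\end{assumption}

The main convergence result of~\cite{SP2} is its Proposition~4.1, on \SPT{}. It is
accompanied by Proposition~4.2, on the cheaper method \SPP{}, and by Theorem~C.1,
on a multi-step version of \SPP{}. These numbers, and all our comments, refer to
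the arXiv version of July 2022. We give short proofs that use only linear algebra
and cite no convergence theorem. The three statements cannot be proved word for
word, and what holds is the following.

\begin{itemize}
\item The inequality of Proposition~4.1 holds in full generality. The further
assertion that its rate is below one holds if and only if $f$ has a unique
minimizer.
\item The rate of Proposition~4.2 is valid when the average inverse condition
number of the $\mH_i$ is at least $1/4$, and can fail below that threshold. We
prove a sharp rate that is always valid and implies the claimed one above the
threshold.
\item Theorem~C.1 holds as stated for $T\ge3$ iterates, and fails for $T=1,2$.
\end{itemize}

Section~\ref{sec:related} compares our arguments with earlier ones.
Section~\ref{sec:method} recalls \SPP{} and states the one lemma we need.
Section~\ref{sec:theory} gives the linear rates, Section~\ref{sec:multi} treats the
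multi-step method, and Section~\ref{sec:conclusion} concludes. The proofs are in
the appendix, with the main one in Section~\ref{app:main}.

\section{Related Work}\label{sec:related}

The proof of Proposition~4.1 in~\cite{SP2} parametrizes the constraint set by a
basis, solves a least squares problem for the coefficients, and recognizes the
answer as a projection. It then uses Jensen's inequality to argue that the rate is
below one. That step bounds the largest eigenvalue of the mean of the matrices
$\mH_i\mH_i^+$, whereas the rate depends on the smallest.

The closest other work concerns linear systems. Under Assumption~\ref{ass:quad},
\SPT{} is a block Kaczmarz method, so its rate can also be extracted from the
sketch-and-project theory of Gower and Richt\'arik~\cite[Theorem~4.6]{GR}. That
route derives a closed form for the update and verifies through pseudoinverse
identities that it is a projection. Our proof needs no basis, no closed form
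solution of a subproblem and no Jensen inequality. Its central step, averaging
orthogonal projectors, is due to the Kaczmarz literature, see Strohmer and
Vershynin~\cite{SV} and Needell and Tropp~\cite{NT}. Our treatment of non-unique
minimizers follows an idea in~\cite{SDA}. For this proposition we therefore claim a
shorter argument and a correct condition, but no new technique.

For the two companion results, \cite{SP2} appeals to the theory of the stochastic
Polyak step size~\cite{SPS,TAPS,GSL}, and neither appeal applies as written. The
proof of Proposition~4.2 squares a one-step rate, although both steps of \SPP{} use
the same sample. The proof of Theorem~C.1 uses~\cite[Theorem~4.4]{GSL}, which
requires the reference point to minimize the function, and a root of $q$ need not
minimize $q$.

We instead work directly with the quadratic. Expanding the squared distance after a
Polyak step is classical~\cite{Polyak,HK}. The doubled Polyak step, which is only
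an auxiliary point for us, is studied as an algorithm by Barr\'e, Taylor and
d'Aspremont~\cite{BTA}. He et al.~\cite{He} construct worst-case two-dimensional
quadratics for the deterministic Polyak method. We are not aware of an earlier
source for our use of the parallelogram law, for the constant $15/16$ below, or for
the corrections to~\cite{SP2}.

\section{The \SPP{} Method}\label{sec:method}

The \emph{Polyak step} on a function $q$ at a point $x$ is
\begin{equation}\label{eq:polyak}
x^+=x-\gamma g,\qquad\text{where } g=\nabla q(x),\quad
\gamma=\frac{q(x)}{\norm{g}^2},
\end{equation}
with the usual convention that $\gamma=0$ if $g=0$. One iteration of \SPP{}
consists of two such steps on the same model~\eqref{eq:model}, which take $w^t$ to
$w^{t+1/2}$ and then to $w^{t+1}$.

To analyze a step, we view $x^+$ as the midpoint of $x$ and the doubled step
$x-2\gamma g$. The following lemma requires no convexity.

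\begin{lemma}[One step]\label{lem:step}
Let $q$ be a quadratic function with Hessian $\mH$ and a root $z$. Let
$Q(v):=\frac12\ip{\mH v,v}$, and let $\ell\ge0$ satisfy $Q(v)\le\ell\norm{v}^2$ for
all $v$. Take the step~\eqref{eq:polyak} at a point where $g\ne0$ or $q(x)=0$, and
put $e=x-z$, $e^+=e-\gamma g$ and $u=e-2\gamma g$. Then
\begin{gather}
q(x^+)\le\ell\gamma\,q(x),\label{eq:a}\\
\norm{e^+}^2=\norm{e}^2-\gamma\big(q(x)+2Q(e)\big),\qquad
\norm{u}^2=\norm{e}^2-4\gamma Q(e),\label{eq:b}\\
Q(e)+Q(u)=2Q(e^+)+2q(x^+).\label{eq:c}
\end{gather}
\end{lemma}

\section{Convergence Theory}\label{sec:theory}

Assumption~\ref{ass:quad} is in force throughout this section. We begin with the
main result. Here $\mH_i^+$ is the pseudoinverse of $\mH_i$.

\begin{proposition}[\SPT{}]\label{prop:main}
The iterates~\eqref{eq:SP2} satisfy
\begin{equation}\label{eq:rate}
\E{\norm{w^{t+1}-w^*}^2}\le\rho\,\E{\norm{w^t-w^*}^2},\qquad
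\rho:=\lambda_{\max}\Big(\mI-\frac1n\sum_{i=1}^n\mH_i\mH_i^+\Big).
\end{equation}
Moreover, $\rho<1$ if and only if $w^*$ is the only minimizer of $f$.
\end{proposition}

The uniqueness condition is missing from~\cite{SP2} and cannot be dropped. If $w^0$
is a minimizer different from $w^*$, the iterates never move, so no factor below
one is possible in~\eqref{eq:rate}. An example is $n=1$, $\mH_1=\diag(1,0)$ and
$w^0-w^*=(0,1)$. Linear convergence does survive without uniqueness. Suppose that
$f\not\equiv0$ and take $w^*$ to be the minimizer nearest to $w^0$. Then, as we
show after the proof, $\rho$ can be replaced by the largest eigenvalue below one of
the same matrix.

We turn to \SPP{}. Suppose that every $\mH_i$ is nonzero, which is needed for the
rate in~\cite{SP2} to be defined, and let
\[
L_i:=\lambda_{\max}(\mH_i),\qquad
r:=\frac1n\sum_{i=1}^n\frac{\lambda_{\min}(\mH_i)}{L_i}.
\]

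\begin{proposition}[\SPP{}]\label{prop:plus}
The iterates of \SPP{} satisfy
\begin{equation}\label{eq:rateplus}
\E{\norm{w^{t+1}-w^*}^2}\le\rho_+\,\E{\norm{w^t-w^*}^2},\qquad
\rho_+:=1-\frac{15}{16}\,
\lambda_{\min}\Big(\frac1n\sum_{i=1}^n\frac{\mH_i}{L_i}\Big).
\end{equation}
\end{proposition}

Proposition~4.2 of~\cite{SP2} claims the factor $(1-r/2)^2$. The next corollary
says when this claim can be kept.

\begin{corollary}\label{cor:sharp}
We always have $\rho_+\le1-\frac{15}{16}r$, and hence $\rho_+\le(1-r/2)^2$ if
$r\ge1/4$. For every rational $r\in(0,1]$ there is a problem on which no factor
smaller than $1-\frac{15}{16}r$ is valid for all starting points. The factor
$(1-r/2)^2$ is therefore invalid for every rational $r\in(0,1/4)$. It can also fail
when all the $\mH_i$ are positive definite.
\end{corollary}

The rate~\eqref{eq:rateplus} is below one whenever the minimizer is unique. This
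includes problems in which every $\mH_i$ is singular, where $r=0$ and the original
bound gives no contraction. It also preserves the comparison with SGD made
in~\cite{SP2}. Since $\mH_i/L_i\succeq\mH_i/\max_jL_j$, we have
\[
\rho_+\le1-\frac1{2n}\,\frac{\lambda_{\min}(\sum_i\mH_i)}{\max_jL_j},
\]
and the right-hand side is the SGD rate quoted there.

\section{Multi-step \SPP{}}\label{sec:multi}

We now drop Assumption~\ref{ass:quad}, so the model~\eqref{eq:model} may be
indefinite and may take negative values. Multi-step \SPP{} starts at $x^0=w^t$ and
repeats the step~\eqref{eq:polyak} on this fixed model, producing $x^1,x^2,\dots$

\begin{theorem}\label{thm:multi}
Let $q$ be a quadratic function with Hessian $\mH$ and a root $z$. Suppose that
$\ip{\mH(x^k-z),x^k-z}\ge0$ for all $k$. Then, for every $T\ge3$,
\begin{equation}\label{eq:multi}
\min_{0\le k\le T-1}q(x^k)\le\frac{\sigma_{\max}(\mH)}{2T}\norm{x^0-z}^2.
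\end{equation}
If $q\ge0$ on $\R^d$, the bound also holds for $T=1,2$.
\end{theorem}

Taking $z$ to be a root of least norm gives Theorem~C.1 of~\cite{SP2}, with the
same constant. As in that theorem, the bound is on $q$ and not on $|q|$.

The cases $T=1,2$ fail in general. Take $q(x)=x^2+2x$, $z=0$ and $x^0=1$, so that
$x^1=1/4$. Then $q(x^0)=3$ and $q(x^1)=9/16$, while the right-hand side
of~\eqref{eq:multi} is $1/T$. This $q$ does arise from a non-negative loss. It is
the model at $x=1$ of $3\big(1+\frac23(x-1)-\frac1{18}(x-1)^2\big)^2$.

\section{Conclusion}\label{sec:conclusion}

On sums of quadratics, a step of \SPT{} is an orthogonal projection onto a null
space, and its rate can be read off from the mean projector. For \SPP{}, the
parallelogram law shows that a Polyak step leaves at least a quarter of the loss,
which leads to the sharp constant $15/16$. The same law completes the analysis of
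the multi-step method. It would be interesting to know whether $15/16$ persists
locally for interpolating losses that are not quadratic.

\begin{thebibliography}{99}
\bibitem{BTA} M.~Barr\'e, A.~Taylor, and A.~d'Aspremont.
Complexity guarantees for Polyak steps with momentum. In \emph{COLT}, 2020.
\bibitem{TAPS} R.~M. Gower, A.~Defazio, and M.~Rabbat.
Stochastic Polyak stepsize with a moving target. arXiv:2106.11851, 2021.
\bibitem{GR} R.~M. Gower and P.~Richt\'arik.
Randomized iterative methods for linear systems.
\emph{SIAM J. Matrix Anal. Appl.}, 36(4), 2015. arXiv:1506.03296.
\bibitem{SDA} R.~M. Gower and P.~Richt\'arik.
Stochastic dual ascent for solving linear systems. arXiv:1512.06890, 2015.
\bibitem{GSL} R.~M. Gower, O.~Sebbouh, and N.~Loizou.
SGD for structured nonconvex functions: Learning rates, minibatching and
interpolation. In \emph{AISTATS}, 2021.
\bibitem{HK} E.~Hazan and S.~Kakade.
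Revisiting the Polyak step size. arXiv:1905.00313, 2019.
\bibitem{He} C.~He, W.~Gao, B.~Jiang, M.~Udell, and S.~Zhang.
New results on the Polyak stepsize: Tight convergence analysis and universal
function classes. arXiv:2512.06231, 2025.
\bibitem{SP2} S.~Li, W.~J. Swartworth, M.~Tak\'a\v{c}, D.~Needell, and R.~M. Gower.
SP2: A second order stochastic Polyak method. arXiv:2207.08171, 2022.
Conference version in \emph{ICLR}, 2023.
\bibitem{SPS} N.~Loizou, S.~Vaswani, I.~Laradji, and S.~Lacoste-Julien.
Stochastic Polyak step-size for SGD: An adaptive learning rate for fast
convergence. In \emph{AISTATS}, 2021.
\bibitem{NT} D.~Needell and J.~A. Tropp.
Paved with good intentions: Analysis of a randomized block Kaczmarz method.
\emph{Linear Algebra Appl.}, 441, 2014.
\bibitem{Polyak} B.~T. Polyak.
\emph{Introduction to Optimization}. Optimization Software, 1987.
\bibitem{SV} T.~Strohmer and R.~Vershynin.
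A randomized Kaczmarz algorithm with exponential convergence.
\emph{J. Fourier Anal. Appl.}, 15, 2009.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
By hypothesis $\gamma\norm{g}^2=q(x)$. In the exact expansion
$q(x+v)=q(x)+\ip{g,v}+Q(v)$, the choice $v=-\gamma g$ gives
$q(x^+)=Q(\gamma g)\le\ell\gamma^2\norm{g}^2$, which is~\eqref{eq:a}. The choice
$v=-e$ gives, at any point $x$,
\begin{equation}\label{eq:ge}
\ip{g,e}=q(x)+Q(e).
\end{equation}
Expanding $\norm{e-\gamma g}^2$ and $\norm{e-2\gamma g}^2$ and
inserting~\eqref{eq:ge} yields~\eqref{eq:b}. Finally, $e=e^++\gamma g$,
$u=e^+-\gamma g$ and $Q(\gamma g)=q(x^+)$, so~\eqref{eq:c} is the parallelogram law
for $Q$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

\begin{proof}
Translate so that $w^*=0$. The model~\eqref{eq:model} is
$f_i(w)=\norm{\mH_i^{1/2}w}^2$ itself, and its zero set is $\Null(\mH_i)$. Hence
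$w^{t+1}=\mP_iw^t$, where $\mP_i=\mI-\mH_i\mH_i^+$ is the orthogonal projector onto
that space. With $\mP:=\frac1n\sum_i\mP_i$, every vector $v$ satisfies
\[
\frac1n\sum_{i=1}^n\norm{\mP_iv}^2=\ip{\mP v,v}\le\rho\norm{v}^2.
\]
Setting $v=w^t$ and taking expectations gives~\eqref{eq:rate}. The left-hand side
is at most $\norm{v}^2$, with equality exactly when $v$ lies in
$K:=\bigcap_i\Null(\mH_i)$, the set of minimizers. So $\rho<1$ if and only if
$K=\{0\}$.
\end{proof}

For the remark following the proposition, note that replacing $w^*$ by another
minimizer changes no $f_i$, and that the nearest choice makes $w^0\perp K$. Each
$\mP_i$ is symmetric and fixes $K$ pointwise, so all iterates stay in $K^\perp$.
Since $K=\Null(\mI-\mP)$, only the eigenvalues of $\mP$ below one then enter the
display above.

\subsection{Proof of Proposition~\ref{prop:plus}}

\begin{proof}
The model is again $f_i$, whose gradient vanishes only where $f_i$ does. So
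Lemma~\ref{lem:step} applies at every $x$ with $z=w^*$ and $\ell=L_i$, and here
$Q(x-z)=f_i(x)$. From~\eqref{eq:b} and~\eqref{eq:a}, and then from~\eqref{eq:c},
\[
\norm{e}^2-\norm{e^+}^2=3\gamma f_i(x)\ge\frac{3f_i(x^+)}{L_i},\qquad
4f_i(x^+)=f_i(x)+Q(u)\ge f_i(x).
\]
Applying these to both steps of \SPP{} gives
\[
\norm{w^t-w^*}^2-\norm{w^{t+1}-w^*}^2
\ge\frac3{L_i}\Big(\frac14+\frac1{16}\Big)f_i(w^t)
=\frac{15}{16}\Big\langle\frac{\mH_i}{L_i}(w^t-w^*),w^t-w^*\Big\rangle.
\]
Averaging over $i$ and taking expectations gives~\eqref{eq:rateplus}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sharp}}

\begin{proof}
The upper bounds follow from $\frac1n\sum_i\mH_i/L_i\succeq r\mI$ and
\begin{equation}\label{eq:gap}
(1-r/2)^2-\big(1-\tfrac{15}{16}r\big)=\tfrac1{16}\,r(4r-1).
\end{equation}
For the lower bound write $r=m/n$, and let $d=2$ and $w^*=0$. Take $m$ of the
$\mH_i$ equal to $\mI$ and the others equal to $\diag(1,0)$. Start at a unit vector
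$w^0=(a,b)$ with $a\ne0$. A Polyak step halves both coordinates for a loss of the
first kind, and only the first coordinate for a loss of the second kind. Thus $w^1$
is $(a/4,b/4)$ with probability $r$ and $(a/4,b)$ otherwise, so
\[
\E{\norm{w^1}^2}=1-\tfrac{15}{16}\big(r+(1-r)a^2\big).
\]
As $a\to0$ this tends to $1-\frac{15}{16}r$, which exceeds $(1-r/2)^2$ for
$0<r<1/4$ by~\eqref{eq:gap}. For instance, $r=1/5$ gives $0.8125$ against $0.81$.

Now fix $a\ne0$ for which the violation is strict. No gradient used in computing
$w^1$ vanishes, so $w^1$ depends continuously on the matrices, as does $r$. The
violation therefore persists when $\diag(1,0)$ is replaced by $\diag(1,\eta)$ with
$\eta>0$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:multi}}

\begin{proof}
Put $\ell=\sigma_{\max}(\mH)/2$, $e_k=x^k-z$ and $q_k=q(x^k)$, and let
$\varepsilon=\min_{0\le k\le T-1}q_k$. We must show that
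$\ell\norm{e_0}^2\ge T\varepsilon$, and may assume $\varepsilon>0$. For $k\le T-1$
we have $Q(e_k)\ge0$, so~\eqref{eq:ge} shows that $\nabla q(x^k)\ne0$. Thus
Lemma~\ref{lem:step} applies at $x^k$ with $\gamma>0$. By~\eqref{eq:b}
and~\eqref{eq:a}, $\ell\norm{e_k}^2-\ell\norm{e_{k+1}}^2\ge q_{k+1}$. Summing gives
\begin{equation}\label{eq:tele}
\ell\norm{e_0}^2\ge\sum_{k=1}^mq_k+\ell\norm{e_m}^2,\qquad 0\le m\le T-1.
\end{equation}
If $q\ge0$ everywhere, then $z$ minimizes $q$, so $q_m=Q(e_m)\le\ell\norm{e_m}^2$.
Taking $m=T-1$ finishes this case for every $T\ge1$.

In general, let $T\ge3$ and $m=T-2\ge1$. By~\eqref{eq:tele} it suffices to show
that $q_m+\ell\norm{e_m}^2\ge3\varepsilon$. Apply the lemma at $x^m$. If
$4\ell\gamma\le1$, then~\eqref{eq:a} gives $q_m\ge4q_{m+1}\ge4\varepsilon$.
Otherwise, \eqref{eq:c} with $Q(e_{m+1})\ge0$, followed by~\eqref{eq:b}, gives
\[
2\varepsilon\le2q_{m+1}\le Q(e_m)+\ell\norm{u}^2
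=\ell\norm{e_m}^2+(1-4\ell\gamma)Q(e_m)\le\ell\norm{e_m}^2.
\]
Adding $q_m\ge\varepsilon$ completes the proof.
\end{proof}

\end{document}
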